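# Barycentric Regression Beyond Lipschitz Optimal Transport Maps: Faster Rates and Their Statistical Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal transport (OT) map can be estimated by computing the unregularized OT plan between two samples and fitting a deep neural network (DNN) to its barycentric targets. Kim, Kong and Kim proved that this method, BROT, attains the minimax rate $n^{-2/d}$ for Lipschitz maps in dimension $d\ge3$, and left smoother maps open. The obstacle is that the targets themselves have mean squared error of order $n^{-2/d}$. We prove that these errors largely cancel under local averaging. Suppose that the map is $\alpha$-Hölder with $\alpha>1$ and that the source density is Lipschitz. With the plan, targets and loss unchanged, a Hölder constraint on the network gives risk of order $n^{-2\alpha/(2\alpha+1)}$ for $d=3$, and $n^{-4\alpha/(d(\alpha+1))}$ up to logarithms for $d\ge4$. These rates improve polynomially on $n^{-2/d}$. They are minimax for every $\alpha>1$ when $d=3$, and up to logarithms when $d=4$. For $d\ge5$, we prove a lower bound of order $n^{-4/d}$ for wide networks, so optimality at every smoothness ends at dimension four.

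## 1 Introduction

The OT map moves one distribution onto another at the least expected cost. Usually both distributions are known only through unpaired samples. A natural procedure pairs the samples by solving the discrete transport problem and then runs a regression on the pairs. Its errors are strongly dependent, and it is not evident that the regression can average them out.

**Related work.** Hütter and Rigollet [2] showed that the minimax rate for $\alpha$-Hölder OT maps in dimension $d\ge3$ is $n^{-2\alpha/(2\alpha-2+d)}$, up to logarithms. Their estimator and those of [3] minimize the semi-dual objective, which involves convex conjugation. The plug-in estimators of [4, 5] attain this rate when both densities are smooth, by transporting one density estimate to the other.

For estimators that extend the raw empirical plan, the known guarantees stop at $n^{-2/d}$. This applies to the barycentric projection [6], the nearest neighbor and convex least-squares estimators [4], and BROT [1]. Hütter and Rigollet also smoothed the empirical plan in their experiments, as a heuristic without a risk bound. Kim, Kong and Kim [1] list Hölder classes and the statistical effect of chunking among their open problems.

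Finer results are available when one marginal is continuous. Following the ansatz of [7] and the linearization theory of [8], Goldman and Huesmann [9] control local averages of the displacement between Lebesgue measure and a uniform sample on the torus. González-Sanz, Mordant and Sheng [10] show that the semi-discrete potential converges in $L^1$ at rate $n^{-1/2}\vee n^{-2/d}$, up to logarithms. In these settings the error is a gradient field on a continuous domain, so one can integrate by parts. With two samples, the errors are observed only at the random points that produced them. Goldman, Koch and Trevisan [11] bound their moments for uniform samples on the torus, but moment bounds do not detect cancellation.

**Our goal and approach.** We ask: *can least squares on the raw barycentric targets exploit smoothness of the OT map?* We replace the Lipschitz constraint in BROT by a Hölder constraint and change nothing else. The main new tool is an approximate integration by parts that holds in distribution. It comes from realizing one perturbed sample in two ways, by moving points and by resampling them.

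Our contributions are the following.

⋄ **Faster rates in every dimension $d\ge3$.** We improve the exponent of [1, Theorem 4.1] for every $\alpha>1$, provided the source density is Lipschitz. The rate is minimax for $d=3$, and up to logarithms for $d=4$. To our knowledge, these are the first guarantees faster than $n^{-2/d}$ for regression on the unregularized two-sample plan. They extend to chunked plans.

⋄ **A limit in high dimension.** For $d\ge5$, BROT with wide networks has risk at least of order $n^{-4/d}$, even when the OT map is the identity. Our upper exponent tends to $4/d$ as $\alpha\to\infty$.

Section 2 fixes the setting, and Section 3 describes the estimator. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 Preliminaries

**Optimal transport map.** Let $\Omega=[0,1]^d$ with $d\ge3$. (For $d\le2$, the rate of [1] is already parametric up to logarithms.) Let $P$ and $Q$ have densities $p$ and $q$ on $\Omega$. By Brenier's theorem, the OT map for the quadratic cost is $T_0=\nabla\phi_0$ with $\phi_0$ convex. We observe independent i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, with empirical measures $P_n$ and $Q_m$. We write $\tilde n=n\wedge m\ge2$.

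**Optimal transport plan.** A transport plan is a nonnegative $n\times m$ matrix $[\gamma_{ij}]$ with row sums $1/n$ and column sums $1/m$. An OT plan $\hat\Gamma=[\hat\gamma_{ij}]$ minimizes $\sum_{i,j}\gamma_{ij}|X_i-Y_j|^2$. We also regard it as a measure on $\Omega\times\Omega$. All optimizers are chosen measurably.

## 3 BROT under a Hölder Constraint

### 3.1 Motivation and Idea

Let $\tilde Y_i=n\sum_j\hat\gamma_{ij}Y_j$ be the barycentric targets, and let $D_i=\tilde Y_i-T_0(X_i)$ be their errors. The least-squares fit depends on these errors only through

$$\ell(\xi)=\frac1n\sum_{i=1}^n D_i\cdot\xi(X_i),\qquad \xi=T-T_0 .$$

Bounding $\ell$ by the size of the $D_i$ gives the rate $\tilde n^{-2/d}$. We will show that $\ell(\xi)$ is much smaller when $\xi$ is smooth.

Suppose that $\ell(\xi)$ were large. Moving the source points slightly along $\xi$ would then reduce the centered matching cost substantially. However, the moved sample has the same law as the original sample with a small fraction of its points resampled. Resampling cannot reduce the cost by more than an amount determined by the dual potential. This ties $\ell$ to the potential, which we control through an elliptic equation.

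### 3.2 Estimation Method

**Step 1: Compute the targets.** Compute $\hat\Gamma$ and $\tilde Y_1,\dots,\tilde Y_n$, exactly as in [1].

**Step 2: Fit by least squares.** Let $\mathcal H$ be the ball of radius $H'$ in the Hölder space $\mathcal C^\alpha(\Omega;\mathbb R^d)$. For a nonempty, closed, nonrandom class $\Phi\subseteq\mathcal H$, set

$$\hat T^\Phi\in\operatorname*{arg\,min}_{T\in\Phi}\ \frac1n\sum_{i=1}^n|\tilde Y_i-T(X_i)|^2 .$$

As in [1], let $\Phi^{\rm DNN}(L,W)$ consist of the networks with ReLU and ReQU units, depth at most $L$, width at most $W$, and parameters in $[-1,1]$. We write $\hat T^{\rm DNN}$ for the estimator with $\Phi=\Phi^{\rm DNN}(L,W)\cap\mathcal H$.

## 4 Theoretical Study: Convergence Rates and Minimax Optimality

The first two assumptions are those of [1]. The third is the additional regularity that we use.

**Assumption 4.1.** $\gamma^{-1}\le p,q\le\gamma$ on $\Omega$.

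**Assumption 4.2.** $\phi_0$ is twice continuously differentiable, and $\lambda^{-1}I_d\preceq\nabla^2\phi_0\preceq\lambda I_d$ on $\Omega$.

**Assumption 4.3.** $\|T_0\|_{\mathcal C^\alpha}\le H$ for some $\alpha>1$, and $p$ is $H$-Lipschitz.

The condition on $p$ does not become stronger as $\alpha$ grows. Define

$$\kappa_\alpha(N)=\begin{cases}N^{-\frac{2\alpha}{2\alpha+1}},&d=3,\\[3pt] \big(N^{-4/d}\log^3N\big)^{\frac{\alpha}{\alpha+1}},&d\ge4.\end{cases}$$

Implicit constants depend only on $d,\alpha,\gamma,\lambda,H$ and $H'$.

**Theorem 4.1 (Convergence rate of BROT for Hölder maps).** *Under Assumptions 4.1–4.3, every class $\Phi\subseteq\mathcal H$ as above satisfies*

$$\mathbb E\|\hat T^\Phi-T_0\|_{L^2(P)}^2\lesssim\inf_{T\in\Phi}\|T-T_0\|_{L^2(P)}^2+\kappa_\alpha(\tilde n).$$

*In particular, there are constants $C_*,L_*,c_*$, depending only on $(d,\alpha,H)$, such that*

$$\mathbb E\|\hat T^{\rm DNN}-T_0\|_{L^2(P)}^2\lesssim\kappa_\alpha(\tilde n)$$

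*whenever $H'\ge C_*$, $L\ge L_*$ and $W\ge\tilde n^{c_*}$.*

The minimax lower bound $n^{-2\alpha/(2\alpha-2+d)}$ of [2, Theorem 6] uses a uniform source and small smooth perturbations of the identity. It therefore holds in our model when $n\asymp m$ and $\gamma,\lambda,H$ are large enough. The table compares exponents of $n^{-1}$.

| Dimension | BROT in [1] | Theorem 4.1 | Minimax |
|---|---|---|---|
| $d=3$ | $\frac23$ | $\frac{2\alpha}{2\alpha+1}$ | $\frac{2\alpha}{2\alpha+1}$ |
| $d=4$ | $\frac12$ | $\frac{\alpha}{\alpha+1}$ | $\frac{\alpha}{\alpha+1}$ |
| $d\ge5$ | $\frac2d$ | $\frac{4\alpha}{d(\alpha+1)}$ | $\frac{2\alpha}{2\alpha-2+d}$ |

For large samples, [1] splits the data into paired chunks, computes targets within each pair, and runs one regression on all the targets. Our bound covers this procedure.

**Corollary 4.2 (Chunked BROT).** *Suppose that the chunks are chosen independently of the data, and that each contains at least $b\ge2$ source points and $b$ target points. Then Theorem 4.1 holds with $\kappa_\alpha(b)$ in place of $\kappa_\alpha(\tilde n)$.*

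For example, when $d\ge4$, chunks of size $\tilde n^{(\alpha+1)/(2\alpha)}$ already give the full-plan rate of [1], up to logarithms.

The last result shows that the change of behavior after dimension four belongs to the estimator itself.

**Theorem 4.3 (Saturation).** *Let $d\ge5$ and $\alpha>2$, let $P=Q$ be uniform, and suppose that $T_0=\mathrm{id}\in\mathcal H$. If $\Phi$ is $\tilde n^{-2}$-dense in $\mathcal H$ for the uniform norm, then, for large $\tilde n$,*

$$\mathbb E\|\hat T^\Phi-T_0\|_{L^2(P)}^2\gtrsim\tilde n^{-4/d}.$$

*This applies to $\Phi=\mathcal H$, and to $\hat T^{\rm DNN}$ when $L\ge L_*$ and $W$ is sufficiently large in terms of $\tilde n$.*

Hence these estimators miss the minimax rate by a polynomial factor whenever $d\ge5$ and $\alpha>2(d-2)/(d-4)$.

## 5 Conclusion and Discussion

Local averages of the barycentric targets are more accurate than the individual targets. In dimensions three and four, this gain makes ordinary least squares rate-optimal at every smoothness, with a logarithmic loss in dimension four.

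For $d\ge5$ we improve the known rate but do not determine the exact rate of BROT at fixed $\alpha$. We also do not know whether the Lipschitz condition on $p$ can be removed. Finally, as in [1], the theory concerns an exact constrained minimizer and does not analyze gradient training.

## Appendix A: Theoretical Studies

### A.1 Notations, Definitions, and Standard Results

We work under Assumptions 4.1–4.3. Since $\mathcal H$ is bounded, we may assume that $\tilde n$ is large.

**Notations.** We write $B(x,r)$ for the closed Euclidean ball and $A=\nabla^2\phi_0$. The norms of $L^2(P)$ and $L^2(P_n)$ are $\|\cdot\|_P$ and $\|\cdot\|_{P_n}$. The norm of $L^s$ on the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$ is $\|\cdot\|_s$. For a continuously differentiable field $\xi$ and $0<h\le1$, put

$$\|\xi\|_{(h)}^2=\int_\Omega\Big(h^{-2}|\xi(x)|^2+\sup_{B(x,h)\cap\Omega}|\nabla\xi|^2\Big)dx .$$

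**Hölder spaces.** Let $s_\alpha=\lceil\alpha\rceil-1$. The $\mathcal C^\alpha$ norm is the largest uniform norm of a derivative of order at most $s_\alpha$, plus the largest $(\alpha-s_\alpha)$-Hölder seminorm of a derivative of order $s_\alpha$.

**Standard results.** We use four published facts.

**(F1)** [13, Theorem 1.1] There is $C_0\ge1$ such that, with
$$\rho=C_0(\log\tilde n/\tilde n)^{1/d},$$
the event $\mathcal E=\{W_\infty(P_n,P)\vee W_\infty(Q_m,Q)\le\rho\}$ satisfies $\mathbb P(\mathcal E^c)\lesssim\tilde n^{-10}$. On $\mathcal E$, each empirical measure thus has a coupling with its population measure that moves no mass farther than $\rho$.

**(F2)** [14] Let $\mathsf M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^s(\mathbb T)$ for $s>1$. For $f\in W^{1,s}(\mathbb T)$ and $x,y$ outside a null set,
$$|f(y)-f(x)|\lesssim|x-y|\big(\mathsf M|\nabla f|(x)+\mathsf M|\nabla f|(y)\big).$$
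For smooth periodic $f$,
$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\lesssim|x-y|^2\big(\mathsf M|\nabla^2f|(x)+\mathsf M|\nabla^2f|(y)\big).$$

**(F3)** [15, Theorem 9.11], [16, Chapter 7] Let $a$ be a symmetric, uniformly elliptic, Hölder continuous matrix field on $\mathbb T$, and let $b$ be a bounded vector field. Then
$$\|f\|_{W^{2,2}}\lesssim\|\operatorname{tr}(a\nabla^2f)+b\cdot\nabla f\|_2+\|f\|_2 .$$
For $2\le s<\infty$, the weak solution of $\operatorname{div}(a\nabla w)=\operatorname{div}G$ satisfies $\|\nabla w\|_s\lesssim\|G\|_s$. The constants depend only on $d$, $s$ and the bounds on the coefficients.

**(F4)** (Efron–Stein, [17, Theorem 3.1]) Let $F$ be a function of independent variables, and let $F^{(i)}$ be its value after resampling the $i$th variable. Then $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})_+^2$.

### A.2 Duality and Reflection

Linear programming duality gives weights $w_j$ such that
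$$\hat\phi(x)=\max_j\,(x\cdot Y_j-w_j),\qquad x\in\Omega,$$
has its maximum at $x=X_i$ attained by every $j$ with $\hat\gamma_{ij}>0$. Define
$$u=\phi_0-\hat\phi,\qquad \ell_P(\xi)=-\int\nabla u\cdot\xi\,dP .$$
Thus $\ell_P$ is a continuous counterpart of $\ell$. Note that $|\nabla u|\le\sqrt d$.

For $\mathbf x\in\Omega^n$, define the centered cost
$$F(\mathbf x)=\frac1n\sum_i\phi_0(x_i)-\max_{[\gamma_{ij}]}\sum_{i,j}\gamma_{ij}\,x_i\cdot Y_j ,$$
where the maximum is over transport plans. With $\mathbf X=(X_1,\dots,X_n)$, we have

$$\frac1n\sum_i\big(u(x_i)-u(X_i)\big)\le F(\mathbf x)-F(\mathbf X)\le\frac1n\sum_i\Big(-D_i\cdot(x_i-X_i)+\frac\lambda2|x_i-X_i|^2\Big).\tag{1}$$

For the left inequality, the maximum is at most $\frac1n\sum_i\hat\phi(x_i)+\frac1m\sum_jw_j$, with equality at $\mathbf X$. For the right inequality, use $\hat\Gamma$ as a competitor and expand $\phi_0$.

We handle the boundary by reflection, a known device for cubes (see [18]). Let $\mathsf G$ be the group generated by sign changes of the coordinates and translations in $2\mathbb Z^d$. We call a $\mathsf G$-invariant function *even*. For $x,y\in\Omega$ and $\iota\in\mathsf G$, one has $|x-\iota y|\ge|x-y|$.

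**Lemma A.1.** *The map $T_0$ is a bi-Lipschitz bijection of $\Omega$ that sends each facet into itself. Extend $p$, $\phi_0-|x|^2/2$ and $\hat\phi-|x|^2/2$ evenly to $\mathbb R^d$. Then Assumption 4.2 holds on $\mathbb R^d$, $A$ is Hölder continuous, and $T_0$ commutes with $\mathsf G$. Moreover, $\hat\phi$ is convex, and $\iota Y_j\in\partial\hat\phi(\iota X_i)$ whenever $\hat\gamma_{ij}>0$ and $\iota\in\mathsf G$.*

*Proof.* The map $T_0$ is bi-Lipschitz by Assumption 4.2, and $T_0(\Omega)=\operatorname{supp}Q=\Omega$. Hence it preserves $\partial\Omega$.

Let $x$ be in the relative interior of a facet with outer normal $\nu$, and let $T_0(x)$ lie in a facet with outer normal $\nu'$. The point $x$ maximizes $\nu'\cdot T_0$, so $A(x)\nu'=t\nu$ with $t\ge0$. Then $0<\nu'\cdot A(x)\nu'=t\,\nu'\cdot\nu$, which forces $\nu'=\nu$.

Consequently $\partial_j(\phi_0-|x|^2/2)$ vanishes when $x_j\in\{0,1\}$, and so does $\partial_k\partial_j\phi_0$ for $k\ne j$. The extension of $\phi_0$ therefore has the stated properties. Finally, on all of $\mathbb R^d$,
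$$\tfrac12|x|^2-\hat\phi(x)=\min_{j,\iota}\big(\tfrac12|x-\iota Y_j|^2+w_j-\tfrac12|Y_j|^2\big),$$
because both sides are even and agree on $\Omega$. This gives the claims about $\hat\phi$. ∎

From now on we use these extensions, and regard $u$ and $T_0$ as defined on $\mathbb T$.

### A.3 Deep Neural Network Approximation

The following is a standard spline construction; compare [19].

**Lemma A.2.** *Let $\|T\|_{\mathcal C^\alpha}\le H$ and $N\ge2$. There is a network $T_N$ of bounded depth and width at most $N^{c}$ with*
$$\|T_N\|_{\mathcal C^\alpha}\le C,\qquad\|\partial^k(T_N-T)\|_\infty\le CN^{|k|-\alpha}\quad(|k|\le s_\alpha).$$
*The depth depends only on $(d,\alpha)$, and $c,C$ depend only on $(d,\alpha,H)$.*

*Proof.* Let $(\chi_l)$ be the partition of unity on $\Omega$ formed by tensor-product cardinal B-splines of degree $s_\alpha+2$ and mesh $1/N$. Let $\pi_l$ be the Taylor polynomial of $T$ of degree $s_\alpha$ at a point of $\Omega\cap\operatorname{supp}\chi_l$. Put $T_N=\sum_l\chi_l\pi_l$.

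If $\pi^x$ is the Taylor polynomial at $x$, then $T_N-\pi^x=\sum_l\chi_l(\pi_l-\pi^x)$. Leibniz's rule gives
$$|\partial^k(T_N-\pi^x)(x)|\le CN^{|k|-\alpha}\qquad(|k|\le s_\alpha+1).$$
This proves the approximation bound. It also bounds the Hölder seminorm: use order $s_\alpha+1$ at distances below $1/N$, and order $s_\alpha$ at larger distances.

Each $\chi_l\pi_l$ is a polynomial of bounded degree in boundedly many functions $x_j$ and $(x_j-i/N)_+$, with coefficients bounded by a power of $N$. ReQU units compute products exactly, and ReLU units copy values exactly. Large coefficients are obtained by summing parallel copies. ∎

### A.4 Proofs

#### Technical Lemmas

**Lemma A.3.** *Let $\|\xi\|_{\mathcal C^\alpha}\le H+H'$ and $0<h\le1$. Then $h\|\xi\|_{(h)}\lesssim\|\xi\|_P+h^\alpha$. If also $h\ge\rho$, then on $\mathcal E$,*
$$\big|\|\xi\|_{P_n}-\|\xi\|_P\big|\lesssim(\rho/h)(\|\xi\|_P+h^\alpha).$$

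*Proof.* On $B=B(x,h)\cap\Omega$, the Taylor polynomial of $\xi$ at $x$ approximates $\xi$ within $Ch^\alpha$, and its gradient approximates $\nabla\xi$ within $Ch^{\alpha-1}$. Equivalence of norms on polynomials gives
$$h^2\sup_B|\nabla\xi|^2\lesssim h^{-d}\int_B|\xi|^2+h^{2\alpha}.$$
Integrating in $x$ proves the first claim. The coupling in (F1) bounds the difference of the two norms by $C\rho\|\xi\|_{(h)}$, which proves the second. ∎

**Lemma A.4.** *Let $o_s(x)=\operatorname{diam}\partial\hat\phi(B(x,s))$, and let $k_s$ be the uniform density on $B(0,4s)$. For Lipschitz $\chi\ge0$, either on $\mathbb T$ or compactly supported in $\mathbb R^d$,*
$$\int\chi\,o_s\lesssim s\int\chi+s\int|\nabla\chi|\,(k_s*|\nabla u|).$$

*Proof.* Fix $x$, and subtract from $\hat\phi$ a supporting affine function at $x$ to obtain a convex $\varphi\ge0$ with $\varphi(x)=0$. The spherical mean of $\varphi$ about $x$ is convex in the radius. By the divergence theorem, its value at radius $3s$ is at most $Cs^{2-d}\Delta\hat\phi(B(x,4s))$.

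The sub-mean value inequality gives the same bound for $\sup_{B(x,2s)}\varphi$. Subgradients of $\varphi$ on $B(x,s)$ are bounded by $s^{-1}$ times this supremum. Hence $o_s\lesssim s\,k_s*\Delta\hat\phi$. Now write $\Delta\hat\phi=\Delta\phi_0-\Delta u$ and integrate by parts. ∎

For $f\in W^{2,2}(\mathbb T)$ and mean-zero $g\in L^2(\mathbb T)$, define
$$\mathcal Lf=\operatorname{div}\big(p\,(\nabla f)\circ T_0\big),\qquad S(f)=\int_{\mathbb T}u\,\mathcal Lf,\qquad\|g\|_{*,s}=\sup_{\|\nabla w\|_s\le1}\int_{\mathbb T}gw .$$
Controlling a potential by a Taylor expansion and duality with $\mathcal L$ is also the strategy of [10].

**Lemma A.5.** *For every mean-zero $g\in L^2(\mathbb T)$, there is $f\in W^{2,2}(\mathbb T)$ with $\mathcal Lf=g$ and*
$$\|\nabla^2f\|_2\lesssim\|g\|_2,\qquad\|\nabla f\|_2\lesssim\|g\|_{*,2},\qquad\|\nabla f\|_{4/3}\lesssim\|g\|_{*,4}.$$

*Proof.* With $a=pA^{-1}$, we have $\mathcal Lf=\operatorname{div}(a\nabla(f\circ T_0))$. Given $G\in L^s$, take $w$ as in (F3). Then $\int\nabla(f\circ T_0)\cdot G=-\int w\,\mathcal Lf$. This proves the last two bounds for any solution, and shows that the kernel of $\mathcal L$ consists of constants.

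We also have
$$(p^{-1}\mathcal Lf)\circ T_0^{-1}=\operatorname{tr}\big((A\circ T_0^{-1})\nabla^2f\big)+\big((\nabla\log p)\circ T_0^{-1}\big)\cdot\nabla f .$$
The first bound now follows from (F3), the second bound and the Poincaré inequality.

The estimate in (F3) holds along the segment joining this operator to the Laplacian. Therefore $\mathcal L$ is Fredholm of index zero. Its range has codimension one and contains only mean-zero functions, so it contains all of them. ∎

Put $\Lambda(x)=\rho+\|\nabla u\|_{L^\infty(B(x,\rho))}$. The next lemma is a moment bound of the kind proved in [11] for uniform samples. We give a direct proof for our setting.

**Lemma A.6 (Fourth moments).** *On $\mathcal E$,*
$$\sum_{i,j}\hat\gamma_{ij}|Y_j-T_0(X_i)|^4+\|\Lambda\|_4^4\lesssim\rho^4 .$$

*Proof.* Fix the data. Glue $\hat\Gamma$ to the couplings in (F1). This gives random points $(x,X,Y,y)$ with $x\sim P$, $(X,Y)\sim\hat\Gamma$, $y\sim Q$ and $|x-X|\vee|y-Y|\le\rho$. Apply one independent, uniformly random sign change to all four points, and denote expectation by $\mathsf E$.

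Both $x$ and $x'=T_0^{-1}(y)$ now have density $2^{-d}p$ on $[-1,1]^d$. Set
$$\delta=|Y-T_0(X)|+\rho,\qquad\sigma=(\mathsf E\delta^4)^{1/4}\ge\rho .$$
Then $|y-T_0(x)|+|x-x'|\lesssim\delta$.

*Step 1: $\|\Lambda\|_4\lesssim\sigma$.* We use monotonicity, as in [8, Lemma 2.9]. Let $u$ be differentiable at $x_0$, with $v=-\nabla u(x_0)\ne0$. Whenever $x\in B(x_0+4\rho v/|v|,\rho)$, we have $|X-x_0|\le6\rho$ and
$$2\rho|v|\le v\cdot(X-x_0)\le(Y-T_0(x_0))\cdot(X-x_0)\lesssim\rho\delta .$$
The same holds after translations in $2\mathbb Z^d$. Thus $\Lambda$ is bounded by a constant times the average of the periodic function $\mathsf E[\delta\mid x=\cdot]$ over balls of radius $6\rho$. Jensen's inequality completes this step.

*Step 2: a decomposition of $u$.* For smooth periodic $f$,
$$2^{-d}S(f)=\mathsf E\big[\nabla f(T_0x)\cdot(y-T_0x)\big]+\mathsf E\big[\nabla f(T_0x)\cdot(\nabla\hat\phi(x)-y)\big].$$
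Since $\mathsf Ef(y)=\mathsf Ef(T_0x)$, (F2) and Cauchy–Schwarz bound the first term by $C\sigma^2\|\nabla^2f\|_2$. For the second term, use $|\nabla\hat\phi(x)-y|\le\rho+o_\rho(x)$ and Lemma A.4 with $\chi=|\nabla f|\circ T_0$. Together with Step 1, this gives
$$|S(f)|\lesssim\sigma^2\|\nabla^2f\|_2+\rho\|\nabla f\|_{4/3}.$$
By density this holds on $W^{2,2}$. Lemma A.5 then yields, for every mean-zero $g$,
$$\int_{\mathbb T}ug\le C\sigma^2\|g\|_2+C\rho\|g\|_{*,4}.$$
The right side is the support function of a sum of two weakly compact convex sets of mean-zero $L^2$ functions. By Hahn–Banach separation,
$$u=\text{const}+u_1+u_2,\qquad\|u_1\|_2\lesssim\sigma^2,\qquad\|\nabla u_2\|_4\lesssim\rho .$$

*Step 3: $\sigma\lesssim\rho$.* Since $Y\in\partial\hat\phi(X)$, $T_0(x')=y$ and $\phi_0$ is strongly convex,
$$u(X)-u(x')\ge(y-Y)\cdot(X-x')+\frac{|X-x'|^2}{2\lambda}\ge2c\delta^2-C\rho^2$$
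for some $c>0$. Also $|u(X)-u(x)|\le\rho\Lambda(x)$. By (F2), $|u_2(x)-u_2(x')|\le\delta G$, where $\mathsf EG^4\lesssim\rho^4$. Therefore
$$u_1(x)+b\ge u_1(x')+c\delta^2,\qquad b=C(\rho\Lambda(x)+G^2),\qquad\mathsf Eb^2\lesssim\rho^2\sigma^2 .$$

Apply the increasing function $\vartheta(t)=t|t|$ to both sides. For $a\ge0$, it satisfies
$$a^2/2\le\vartheta(t+a)-\vartheta(t)\le2|t|a+a^2 .$$
The expectations of $\vartheta(u_1(x))$ and $\vartheta(u_1(x'))$ are equal, so they cancel. We obtain
$$\sigma^4\lesssim\mathsf E\big[|u_1(x)|b+b^2\big]\lesssim\sigma^3\rho+\sigma^2\rho^2,$$
and hence $\sigma\lesssim\rho$. ∎

We now work at a scale $r\in[2\rho,1]$. For random variables $(G_z)_{z\in\Omega}$, write
$$[\![G_z]\!]^2=r^{2-2d}\int_\Omega\mathbb EG_z^2\,dz .$$

**Lemma A.7 (Gradient fields).** *For $z\in\Omega$, let $f_z$ be a nonrandom smooth function on $\Omega$ that vanishes outside $B(z,r)$, with $|f_z|\lesssim r$ and $|\nabla^2f_z|\lesssim1/r$. Then*
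$$[\![\ell((\nabla f_z)\circ T_0)]\!]^2\lesssim r^{4-d}/\tilde n+\rho^4 .$$

*Proof.* Let $E_z$ be the set of pairs $(x,y)$ for which $y$ or $T_0x$ lies in $B(z,r)$. Taylor's formula gives
$$\ell((\nabla f_z)\circ T_0)=\int f_z\,dQ_m-\int f_z\circ T_0\,dP_n+O\Big(\frac1r\int_{E_z}|y-T_0x|^2d\hat\Gamma\Big).$$
The difference of the two integrals is centered, with variance $O(r^{d+2}/\tilde n)$.

On $\mathcal E$, we have $\hat\Gamma(E_z)\lesssim r^d$. Also, each pair lies in $E_z$ for a set of $z$ of volume $O(r^d)$. By Cauchy–Schwarz and Lemma A.6, the squared remainder has $z$-integral $O(r^{2d-2}\rho^4)$ on $\mathcal E$. The contribution of $\mathcal E^c$ is smaller by (F1). ∎

To treat other fields, define
$$\omega(r)=\mathbb E\sup_{|v|\le r}\|u(\cdot+v)-u\|_2^2 .$$
A family $(\xi_z)_{z\in\Omega}$ of nonrandom fields on $\Omega$ is *admissible* if:

- $|\xi_z|\lesssim1$ and $\operatorname{Lip}(\xi_z)\lesssim1/r$;
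- $\xi_z$ vanishes outside $B(T_0^{-1}z,\lambda r)$;
- the $j$th component of $\xi_z$ vanishes when $x_j\in\{0,1\}$.

The next lemma is the main step. It follows a familiar principle from disordered systems, that the slope of a semiconcave energy is controlled by the fluctuations of that energy (compare [12]).

**Lemma A.8 (Moving versus resampling).** *There is $c_0>0$ such that the following holds. Let $M\ge1$ satisfy $\tau:=M(\tilde nr^d)^{-1/2}\le c_0$, and put*
$$e_r=\frac{M^2r^{4-d}}{\tilde n}+\rho^4+\Big(\frac1{M^2}+\frac\rho r\Big)\omega(r).$$
*Then every admissible family satisfies $[\![\ell_P(\xi_z)]\!]^2\lesssim\omega(r)$ and*
$$[\![\ell(\xi_z)]\!]^2\lesssim[\![\ell_P(\xi_z)]\!]^2+e_r,\qquad[\![\ell_P(\xi_z)]\!]^2\lesssim[\![\ell(\xi_z)]\!]^2+e_r ,$$
*with constants independent of $M$ and $r$.*

*Proof.* Fix $z$ and write $\xi=\xi_z$. Let $B=\Omega\cap B(T_0^{-1}z,\lambda r)$, and let $B'=B(T_0^{-1}z,Cr)$ for a large constant $C$. Let $P_B$ be $P$ conditioned on $B$. Define
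$$\bar u=\int u\,dP_B,\qquad U^2=r^{-d}\int_{B'}(u-\bar u)^2,\qquad\bar\Lambda^2=r^{-d}\int_{B'}\Lambda^2 .$$
Jensen's inequality gives $U^2\lesssim r^{-2d}\iint_{B'\times B'}|u(x)-u(x')|^2$. By Fubini's theorem, the bound $\omega(Cr)\lesssim\omega(r)$, and Lemma A.6,
$$\int_\Omega\mathbb EU^2dz\lesssim\omega(r),\qquad\int_\Omega\mathbb E\bar\Lambda^2dz\lesssim\rho^2.\tag{2}$$
Integration by parts gives $\ell_P(\xi)=\int_\Omega(u-\bar u)\operatorname{div}(p\xi)=O(r^{d-1}U)$. This proves the first assertion.

Write $\|G\|_{\mathbb P}=(\mathbb EG^2)^{1/2}$, put $t=\tau r$, and set
$$\epsilon_z=\sqrt{\frac{r^d}{\tilde n}}\,\|U+\rho\bar\Lambda\|_{\mathbb P}+t^2r^d\|1+\bar\Lambda/r\|_{\mathbb P}+\tau r^d\big\|\rho\bar\Lambda+\sqrt{\rho/r}\,U\big\|_{\mathbb P}+\tilde n^{-5}.$$
Since $r^{1-d}/t=r^{-d}/\tau\le\tilde n$, (2) gives
$$[\![\epsilon_z/t]\!]^2\lesssim e_r.\tag{3}$$
Call a random variable $G$ *negligible* if $\|G\|_{\mathbb P}\lesssim\epsilon_z$. Uniformly bounded variables supported on $\mathcal E^c$ are negligible.

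On $\mathcal E$, the coupling in (F1) gives $\beta:=P_n(B)/P(B)\asymp1$ and
$$\int_B(u-\bar u)^2dP_n\lesssim r^d(U+\rho\bar\Lambda)^2,\qquad\Big|\int_B(u-\bar u)\,dP_n\Big|\lesssim r^d\big(\rho\bar\Lambda+\sqrt{\rho/r}\,U\big).\tag{4}$$
For the second bound, compare with $\int_B(u-\bar u)\,dP=0$. The coupling changes $u$ by at most $\rho\Lambda$. It changes $\mathbf 1_B$ only on a shell of volume $O(\rho r^{d-1})$, where we apply Cauchy–Schwarz. Off $\mathcal E$, set $\beta=1$.

*Step 1: local concentration.* Let $I=\{i:X_i\in B\}$. Let $\mathcal F$ be generated by $I$, the points $(X_i)_{i\notin I}$ and the target sample. Given $\mathcal F$, the points $(X_i)_{i\in I}$ are i.i.d. from $P_B$. By (F4) and the left inequality in (1),
$$\operatorname{Var}(F(\mathbf X)\mid\mathcal F)\le\mathbb E[\Sigma\mid\mathcal F],\qquad\Sigma=\frac1{n^2}\sum_{i\in I}\int(u(X_i)-u(x))^2dP_B(x).$$
By (4), $\sqrt\Sigma$ is negligible. Hence $F(\mathbf X)-\bar F$ is negligible, where $\bar F=\mathbb E[F(\mathbf X)\mid\mathcal F]$.

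*Step 2: moving the points.* Let $\Psi=\mathrm{id}+t\xi$. Reflecting $\xi$ gives a Lipschitz field on $\mathbb R^d$, so for small $c_0$ the map $\Psi$ is a bi-Lipschitz bijection of $\mathbb R^d$. It preserves every unit cell, because $|t\xi_j(x)|\le\frac12\operatorname{dist}(x_j,\mathbb Z)$. It is the identity on $\Omega\setminus B$, and hence is a bijection of $B$.

The right inequality in (1) and Step 1 give
$$G_1:=F(\Psi\mathbf X)-\bar F\le-t\,\ell(\xi)+E_1,\tag{5}$$
where $E_1=F(\mathbf X)-\bar F+Ct^2P_n(B)$ is negligible.

*Step 3: resampling the points.* Because $p$ is Lipschitz,
$$\frac{d\Psi_\#P_B}{dP_B}(\Psi x)=\frac{p(x)}{p(\Psi x)\det(I_d+t\nabla\xi(x))}\in[1-\theta,1+\theta],\qquad\theta=C\tau\le\tfrac12 .$$
Therefore $\Psi_\#P_B=(1-\theta)P_B+\theta\nu$ for a probability measure $\nu\le2P_B$.

Independently for each $i\in I$, replace $X_i$ with probability $\theta$ by a fresh draw from $\nu$. Call the resulting sample $\mathbf X'$. Given $\mathcal F$, the samples $\mathbf X'$ and $\Psi\mathbf X$ have the same law. By (1),
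$$F(\mathbf X')-F(\mathbf X)\ge Z:=\frac1n\sum_{i\in I}\big(u(X_i')-u(X_i)\big),$$
where $u$ is still the potential of the original data. Given those data, $Z$ has variance at most $\Sigma$ and mean
$$\frac{P_n(B)}{P(B)}\int(u\circ\Psi-u)\,dP-\theta\int_B(u-\bar u)\,dP_n .$$
The last term is negligible by (4).

For almost every $x$, we have $|u(\Psi x)-u(x)-t\,\xi(x)\cdot\nabla u(x)|\lesssim t\,(t+o_{Ct}(x))$. Apply Lemma A.4 with a cutoff at scale $r$ that equals one on $B$. This gives
$$\int(u\circ\Psi-u)\,dP=-t\,\ell_P(\xi)+O\big(t^2r^d(1+\bar\Lambda/r)\big).$$
Together with Step 1, we obtain a negligible $E_2$ such that
$$G_2:=F(\mathbf X')-\bar F\ge-\beta t\,\ell_P(\xi)-E_2.\tag{6}$$

*Step 4: comparison.* The variables $G_1$ and $G_2$ have the same law. Comparing their negative parts, and then their positive parts, in (5) and (6) yields
$$\|\ell(\xi)_+\|_{\mathbb P}\lesssim\|\ell_P(\xi)\|_{\mathbb P}+\epsilon_z/t,\qquad\|\ell_P(\xi)_-\|_{\mathbb P}\lesssim\|\ell(\xi)\|_{\mathbb P}+\epsilon_z/t .$$
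Repeat the argument with $-\xi$ to bound the other two parts. Then square, integrate in $z$, and use (3). ∎

We next sum over scales. Sums in $r$ run over $r\in\{1,\frac12,\frac14,\dots\}$. Fix a smooth radial probability density $\eta$ supported in $B(0,1)$, and put
$$\eta_r=r^{-d}\eta(\cdot/r),\qquad\psi_{r,z}(y)=\sum_{\iota\in\mathsf G}\eta\big((\iota y-z)/r\big).$$
The function $\psi_{r,z}$ is smooth and even, so its normal derivative vanishes on the facets. For $z\in\Omega$, it vanishes on $\Omega\setminus B(z,r)$.

The Fourier transform of $\eta$ is at least $\cos1$ on the unit ball. Hence every distribution $\mu$ on $\mathbb T$, with Fourier coefficients $(\hat\mu_k)_{k\in\pi\mathbb Z^d}$, satisfies
$$\sum_{|k|\le1/r}|\hat\mu_k|^2\lesssim\|\eta_r*\mu\|_2^2.\tag{7}$$

For a large constant $K$, let $r_0\in[K\rho,2K\rho)$ be dyadic. Choose $M=K$ if $d=3$, and $M=K\sqrt{\log\tilde n}$ if $d\ge4$. Then $\tau\le K^{-1/2}$ for $r\ge r_0$, so Lemma A.8 applies at these scales.

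**Lemma A.9 (Oscillation of the potential).** *If $K$ is a sufficiently large constant, then for dyadic $r\ge r_0$,*
$$\omega(r)+e_r\lesssim V(r):=\begin{cases}r/\tilde n+\rho^{7/2}r^{1/2},&d=3,\\ \rho^4\log\tilde n,&d\ge4.\end{cases}$$

*Proof.* Until $K$ is fixed, implicit constants do not depend on it. Regard $S$ as a distribution, and let $a_r=r^4\,\mathbb E\|\eta_r*S\|_2^2$. Since $|S(f)|\lesssim\|\nabla u\|_2\|\nabla f\|_2$, Lemma A.6 gives $a_r\lesssim r^2\rho^2$ at every scale.

The function $\eta_r*S$ is even, and for $z\in\Omega$,
$$(\eta_r*S)(z)=r^{-d-1}\ell_P(\xi_z),\qquad\xi_z=(r\nabla\psi_{r,z})\circ T_0 .$$
This family is admissible. Lemmas A.8 and A.7 therefore give $a_r\lesssim e_r$ for $r\ge r_0$.

Let $|v|\le h\le1$ and $\|g_0\|_2\le1$. The function $g=g_0(\cdot-v)-g_0$ has $\|g\|_2\le2$ and $\|g\|_{*,2}\le h$. By Lemma A.5,
$$\int_{\mathbb T}(u(\cdot+v)-u)\,g_0=S(f)\quad\text{for some }f\text{ with}\quad\|\nabla^2f\|_2+h^{-1}\|\nabla f\|_2\lesssim1 .$$
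Thus $\|u(\cdot+v)-u\|_2^2\lesssim\sum_{k\ne0}|\hat S_k|^2/(|k|^4+h^{-2}|k|^2)$, uniformly in $v$. Applying (7) on dyadic shells gives
$$\omega(h)\lesssim\sum_r\min(1,h^2/r^2)\,a_r.\tag{8}$$

Suppose first that $d=3$. The number $\Theta=\sup_{0<r\le1}\omega(r)/V(r)$ is finite, because $u$ is Lipschitz. Our two bounds on $a_r$ give $a_r\lesssim(K^2+\Theta/K)V(r)$ at every dyadic scale. Summing geometric series shows that
$$\sum_r\min(1,h^2/r^2)V(r)\lesssim V(h).\tag{9}$$
Hence (8) implies $\Theta\lesssim K^2+\Theta/K$. For large $K$, the last term can be absorbed.

Suppose next that $d\ge4$. For $r\ge r_0$, we have $M^2r^{4-d}/\tilde n\le K^2\rho^4$. There are $O(\log\tilde n)$ such scales, and $\sum_{r\ge r_0}(M^{-2}+\rho/r)\lesssim1/K$. Since $\omega$ is increasing, (8) gives
$$\omega(1)\lesssim K^2\rho^4\log\tilde n+\omega(1)/K ,$$
and we absorb the last term again.

In both cases $\omega\lesssim V$ once $K$ is fixed. The bound on $e_r$ follows from its definition. ∎

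**Lemma A.10 (Cancellation of the target errors).** *Let $\mathcal N_h=\sup_{\xi\ne0}|\ell(\xi)|/\|\xi\|_{(h)}$, where $\xi$ ranges over continuously differentiable fields. For $2\lambda r_0\le h\le1$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal N_h^2\big]\lesssim\begin{cases}h/\tilde n+\rho^{7/2}h^{1/2},&d=3,\\ \rho^4\log^2\tilde n,&d\ge4.\end{cases}$$

*Proof.* Fix a dyadic $r\ge r_0$ and a coordinate vector $\mathbf e_j$. To remove the normal component at the boundary, set
$$f_z(y)=\frac r{2\pi}\sin(2\pi y_j/r)\,\psi_{r,z}(y).$$
Since $1/r$ is an integer, $\psi_{r,z}\mathbf e_j-\nabla f_z$ is tangent to every facet. By Lemma A.1, its composition with $T_0$ is admissible. Apply Lemma A.8 to this family and Lemma A.7 to $f_z$. With Lemma A.9, we get
$$[\![\ell((\psi_{r,z}\circ T_0)\,\mathbf e_j)]\!]^2\lesssim V(r).$$
Define the vector measure $\mu=\frac1n\sum_iD_i\sum_\varsigma\delta_{\varsigma T_0(X_i)}$ on $\mathbb T$, where $\varsigma$ runs over sign changes. The last display says that
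$$r^2\,\mathbb E\|\eta_r*\mu\|_2^2\lesssim V(r).\tag{10}$$

Given $\xi$, extend each component of $\zeta=\xi\circ T_0^{-1}$ evenly. Then
$$2^d\ell(\xi)=\int_{\mathbb T}\zeta\cdot(\eta_{r_0}*\mu)+\int_{\mathbb T}(\zeta-\eta_{r_0}*\zeta)\cdot d\mu .$$

For the first term, apply Cauchy–Schwarz in Fourier space with weights $h^{-2}+|k|^2$. Use (7) on dyadic shells for $|k|\le1/r_0$, and Parseval's identity for $|k|>1/r_0$. The square of this term is then at most
$$C\|\xi\|_{(h)}^2\sum_{r\ge r_0}\min(r,h)^2\|\eta_r*\mu\|_2^2 .$$

For the second term,
$$|\zeta-\eta_{r_0}*\zeta|(T_0X_i)\lesssim\rho\sup_{B(X_i,\lambda r_0)\cap\Omega}|\nabla\xi| .$$
On $\mathcal E$, Lemma A.6 and Jensen's inequality give $\frac1n\sum_i|D_i|^2\lesssim\rho^2$. Since $\lambda r_0+\rho\le h$, Cauchy–Schwarz and (F1) bound the second term by $C\rho^2\|\xi\|_{(h)}$.

By (10), we conclude that
$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal N_h^2]\lesssim\rho^4+\sum_{r\ge r_0}\min(1,h^2/r^2)V(r).$$
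Use (9) if $d=3$, and count the scales if $d\ge4$. ∎

#### Proof of Theorem 4.1

Choose $h=\kappa_\alpha(\tilde n)^{1/(2\alpha)}$. Since $\alpha>1$, the ratio $h/\rho$ grows polynomially in $\tilde n$.

If $d=3$, this implies $\rho^{7/2}h^{1/2}\lesssim h/\tilde n=h^{2\alpha+2}$. If $d\ge4$, we have $\rho^4\log^2\tilde n\lesssim\tilde n^{-4/d}\log^3\tilde n=h^{2\alpha+2}$. In both cases, Lemma A.10 gives $\mathbb E[\mathbf 1_{\mathcal E}\mathcal N_h^2]\lesssim h^{2\alpha+2}$.

On $\mathcal E$, Lemma A.3 shows that every $\xi\in\mathcal H-T_0$ satisfies
$$\|\xi\|_{P_n}^2\ge\tfrac12\|\xi\|_P^2-h^{2\alpha},\qquad4|\ell(\xi)|\le\tfrac14\|\xi\|_P^2+C\big(h^{-2}\mathcal N_h^2+h^{2\alpha}\big).$$
Off $\mathcal E$, the norms of $\xi$ and the value $\ell(\xi)$ are uniformly bounded. Hence there is a random variable $\mathcal R\ge0$ with $\mathbb E\mathcal R\lesssim\kappa_\alpha(\tilde n)$ such that
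$$\tfrac14\|\xi\|_P^2+4|\ell(\xi)|\le\|\xi\|_{P_n}^2+\mathcal R\qquad\text{for all }\xi\in\mathcal H-T_0.\tag{11}$$

Up to a term independent of $\xi$, the least-squares loss at $T_0+\xi$ is
$$J(\xi)=\|\xi\|_{P_n}^2-2\ell(\xi).$$
Let $\hat\xi=\hat T^\Phi-T_0$, and fix $T\in\Phi$. By (11) and optimality,
$$\tfrac14\|\hat\xi\|_P^2-\mathcal R\le J(\hat\xi)\le J(T-T_0)\le2\|T-T_0\|_{P_n}^2+\mathcal R .$$
Taking expectations proves the first claim. For the DNN claim, take for $T$ the approximation of $T_0$ from Lemma A.2 with $N=\tilde n$. ∎

#### Proof of Corollary 4.2

Condition on the chunks. Each pair of chunks consists of i.i.d. samples, so it satisfies (11) with a remainder of expectation $O(\kappa_\alpha(b))$. Average these inequalities with weights proportional to the numbers of source points. By the triangle inequality, (11) then holds for the pooled targets. The rest of the preceding proof is unchanged. ∎

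#### Proof of Theorem 4.3

Since $T_0=\mathrm{id}$,
$$\ell(-\mathrm{id})=\int x\cdot(x-y)\,d\hat\Gamma=\tfrac12\int|x-y|^2d\hat\Gamma+\tfrac12\int|x|^2\,d(P_n-Q_m).$$
The last term is centered. For a small constant $c$, balls of radius $c\tilde n^{-1/d}$ around the smaller sample cover at most half of $\Omega$. Each point of the other sample lies outside them with probability at least $1/2$. Therefore
$$\mathbb E\,\ell(-\mathrm{id})\gtrsim\tilde n^{-2/d}.$$

Let $\xi^*$ minimize $J$ over the convex set $\mathcal H-\mathrm{id}$. Since $J(\xi^*)\le J(0)=0$, we have $\|\xi^*\|_{P_n}^2\le2\ell(\xi^*)$. Then (11) gives $\ell(\xi^*)\le\mathcal R/2$.

The zero map lies in $\mathcal H$, so $-\mathrm{id}$ is feasible. First-order optimality yields
$$\ell(-\mathrm{id})\le\ell(\xi^*)+\sqrt d\,\|\xi^*\|_{P_n}.$$
Because $\mathbb E\mathcal R=o(\tilde n^{-2/d})$, it follows that $\mathbb E\|\xi^*\|_{P_n}\gtrsim\tilde n^{-2/d}$.

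Let $\hat\xi=\hat T^\Phi-\mathrm{id}$. First-order optimality and the density of $\Phi$ give
$$\|\hat\xi-\xi^*\|_{P_n}^2\le J(\hat\xi)-J(\xi^*)\lesssim\tilde n^{-2}.$$
Lemma A.3 with $h=\rho$ gives $\|\hat\xi\|_{P_n}\lesssim\|\hat\xi\|_P+\rho^\alpha$ on $\mathcal E$. Since $\alpha>2$, we have $\rho^\alpha=o(\tilde n^{-2/d})$. Thus $\mathbb E\|\hat\xi\|_P\gtrsim\tilde n^{-2/d}$, and Jensen's inequality proves the lower bound.

It remains to check that wide networks are dense in $\mathcal H$. Given $T\in\mathcal H$, precompose it with a slight contraction toward the center of $\Omega$, mollify, and multiply by a factor slightly below one. This gives a smooth map, arbitrarily close to $T$ in the uniform norm, whose $\mathcal C^\alpha$ norm is strictly below $H'$.

Lemma A.2, applied with smoothness $s_\alpha+2$, approximates this map in $\mathcal C^\alpha$ by networks of a fixed depth, and we take $L_*$ to be at least that depth. These networks eventually lie in $\mathcal H$. Since $\mathcal H$ is compact in the uniform norm, a finite width suffices for $\tilde n^{-2}$-density. ∎
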